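\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\K}{\mathbb{K}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\SO}[1]{\tilde{O}\bigl(#1\bigr)}

\title{The Characteristic Polynomial of Generic Toeplitz+Hankel-like
Matrices without Structured Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given that the characteristic polynomial of a generic
$n\times n$ Toeplitz-like, Hankel-like or Toeplitz+Hankel-like matrix of
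displacement rank $\alpha$, given in compressed form over any field, can be
computed deterministically in
$\SO{n^{2-1/\omega}\alpha^{(\omega-1)^2/\omega}}$ operations. Here $\omega$ is
a feasible exponent for matrix multiplication. This single bound implies those
that Karpman, Pernet, Signargout and Villard obtained for the same problem with
two algorithms and four ranges of parameters. Their method inverts a structured
matrix over a ring of truncated power series. We replace this step by repeated
multiplication of the generators by the input matrix, and treat the three
structures at once.
\end{abstract}

\noindent\textbf{Keywords.} Characteristic polynomial, displacement rank,
Toeplitz+Hankel-like matrix, block Wiedemann algorithm.

%======================================================================
\section{Introduction}\label{sec:intro}

This paper is about the cost of computing $\chi_T=\det(xI_n-T)$ when
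$T\in\K^{n\times n}$ is Toeplitz-like, Hankel-like or Toeplitz+Hankel-like. The
field $\K$ is arbitrary, and $T$ is given in compressed form with generators of
length $1\le\alpha\le n$ (see Section~\ref{sec:disp}). We count operations in
$\K$, and $2<\omega\le3$ is a feasible exponent for matrix multiplication.

Evaluation and interpolation lead to costs that are quadratic in
$n$~\cite{Pan01,BJMS17}. Extending Villard's algorithm for the
resultant~\cite{Vil18}, Karpman, Pernet, Signargout and Villard broke this
barrier for generic matrices. Their main
result~\cite[Cor.~5.2 and~5.4]{KPSV21} is the bound
\begin{equation}\label{eq:old1}
\SO{n^{2-\frac1\omega}\alpha^{\frac{(\omega-1)^2}{\omega}}}
\ \text{ if }\alpha=O\bigl(n^{\frac{\omega-2}{4\omega-\omega^2-2}}\bigr),
\qquad \SO{n^{\frac32}\alpha^{\frac\omega2}}\ \text{ otherwise,}
\end{equation}
in the Toeplitz-like case, and the bound
\begin{equation}\label{eq:old2}
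\SO{n^{2-\frac1\omega}\alpha^{\frac{2(\omega-1)}{\omega}}}
\ \text{ if }\alpha=O\bigl(n^{\frac{\omega-2}{4-\omega}}\bigr),
\qquad \SO{n^{\frac32}\alpha^{\frac32}}\ \text{ otherwise,}
\end{equation}
in the Hankel-like and Toeplitz+Hankel-like cases. Smaller exponents of $n$ have
since been reached, by more elaborate methods, for multiplication matrices
modulo a polynomial~\cite{NSSV24} and for Sylvester matrices~\cite{PSV24}.

Our contribution is a simpler proof of \eqref{eq:old1} and \eqref{eq:old2}. It
shows that, for a generic matrix of any of the three kinds and for every
$\alpha$,
\begin{equation}\label{eq:new}
\SO{n^{2-\frac1\omega}\alpha^{\frac{(\omega-1)^2}{\omega}}}
\end{equation}
operations suffice (Corollary~\ref{cor:main}). The separate Monte Carlo
algorithm of~\cite[Sec.~4]{KPSV21} for the minimal polynomial is not discussed
here.

We keep the framework of~\cite{Vil18,KPSV21}, which is Coppersmith's block
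Wiedemann method~\cite{Cop94,KaVi05} with the projection
$X=(I_m\ \ 0)\tr\in\K^{n\times m}$. Generically, $\chi_T$ can be recovered from
about $2n/m$ terms of the expansion of the leading $m\times m$ block of a
resolvent of $T$. The problem is to compute these terms quickly.
In~\cite{KPSV21} this is done by divide-and-conquer inversion of the
characteristic matrix over truncated power series. That step needs a generic
rank profile. It also needs two different inversion algorithms, whose costs
account for the gap between \eqref{eq:old1} and \eqref{eq:old2}.

The step can be removed. All three structures commute up to low rank with one
tridiagonal matrix $U$. If $UT-TU=GH\tr$, then the resolvent $R=(I_n-xT)^{-1}$
satisfies
\[
UR-RU=x\,(RG)(R\tr H)\tr,\qquad
RG=\sum_{k\ge0}x^k\,T^kG,\qquad R\tr H=\sum_{k\ge0}x^k\,(T\tr)^kH .
\]
Generators of $R$ are thus obtained by multiplying $G$ and $H$ repeatedly by $T$
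and $T\tr$. The leading block of $R$ follows from one product of polynomial
matrices and some additions (Section~\ref{sec:algo}). This works for every
structured $T$, even a singular one. Genericity is reduced to the rank of two
Krylov matrices, which is checked by inspection on a few sparse examples
(Section~\ref{sec:generic}).

The ingredients have earlier sources. The identity above is an instance of the
classical formula for the displacement of an inverse~\cite[Sec.~1.5]{Pan01}.
Kressner and Luce~\cite[Sec.~4.3]{KrLu18} compute generators for the powers of a
Toeplitz matrix by repeated products. Neiger, Salvy, Schost and
Villard~\cite[Sec.~3.3]{NSSV24} obtain the leading blocks of the powers of a
multiplication matrix without inversion. The recurrence on columns that we use
goes back to~\cite{HJR88} and also appears in~\cite{KPSV21}. What we add is the
observation that the identity and the recurrence are enough for all three
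classes. We use no lemma of~\cite{KPSV21} or~\cite{Vil18}. The only algorithms
quoted without proof are the general-purpose ones of
Proposition~\ref{prop:bjms} and Theorem~\ref{thm:polymat}.

\paragraph{Notation.}
Rows and columns are numbered from $0$. The unit vectors of $\K^n$ are
$e_0,\dots,e_{n-1}$, and $e_i=0$ for any other $i$. Likewise, a matrix entry or
column with an index out of range is zero. The shift $Z$ and the reversal $J$
are defined by $Ze_i=e_{i+1}$ and $Je_i=e_{n-1-i}$ for $0\le i<n$, and
$U=Z+Z\tr$. Note that $ZJ=JZ\tr$ and $UJ=JU$. The notation $\tilde O$ hides
logarithmic factors.

%======================================================================
\section{Material on displacement structures}\label{sec:disp}

We use the same operators as~\cite{KPSV21}. Matrices $G,H\in\K^{n\times\alpha}$
are \emph{generators of length $\alpha$} of $T$ if
\begin{align*}
T-ZTZ\tr&=GH\tr &&\text{(Toeplitz-like case)},\\
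ZT-TZ\tr&=GH\tr &&\text{(Hankel-like case)},\\
UT-TU&=GH\tr &&\text{(Toeplitz+Hankel-like case)}.
\end{align*}
The displacement rank is the least possible length. In the first case
$T=\sum_a L(G_{*,a})L(H_{*,a})\tr$, where $L(v)$ is the lower triangular
Toeplitz matrix with first column $v$, and the generators are the
\emph{compressed form} of $T$. The other two operators have a kernel, so the
compressed form also includes a column of $T$: the last one in the Hankel-like
case, and the first one in the Toeplitz+Hankel-like case. (In the latter case
any border row or column would do, since transposition and conjugation by $J$
preserve $\chi_T$ and the structure.)

\begin{proposition}[{\cite[Thm.~1.2]{BJMS17}}]\label{prop:bjms}
Given generators of length $\alpha\le n$ of an $n\times n$ Toeplitz-like matrix,
its product by an $n\times\beta$ matrix can be computed deterministically in
$\SO{n\max(\alpha,\beta)\min(\alpha,\beta)^{\omega-2}}$ operations.
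\end{proposition}

The same holds for the transpose, whose generators are $(H,G)$. It also holds
for lengths $\alpha=O(n)$, by cutting the generators into $O(1)$ pieces.

\subsection{Reduction to a Single Operator}

\begin{lemma}\label{lem:convert}
A Toeplitz-like or Hankel-like compressed form of length $\alpha$ can be turned
into a Toeplitz+Hankel-like one of length at most $2\alpha+4$ in $\SO{n\alpha}$
operations.
\end{lemma}

\begin{proof}
Let $T-ZTZ\tr=GH\tr$ and $e=e_{n-1}$. Since $Z\tr Z=I_n-ee\tr$, expanding
$Z\tr GH\tr-GH\tr Z$ gives
\[
UT-TU=(Z\tr G)H\tr-G(Z\tr H)\tr+(ZTe)\,e\tr-e\,(ZT\tr e)\tr .
\]
The vectors $Te$, $T\tr e$ and $Te_0$ are given by Proposition~\ref{prop:bjms}.

Now let $ZT-TZ\tr=GH\tr$. Then $T'=TJ$ satisfies $ZT'-T'Z=G(JH)\tr$, whence
$T'-ZT'Z\tr=(Te)\,e_0\tr-G(ZJH)\tr$. We apply the first case to $T'$, and
conclude with $UT-TU=(UT'-T'U)J$ and $Te_0=T'e$.
\end{proof}

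\subsection{Product by a Toeplitz+Hankel-like Matrix}

The next proof combines the representation of~\cite[Thm.~4.5.1]{Pan01} with the
classical fact that polynomials in $U$ are Toeplitz+Hankel. We give it in full.

\begin{proposition}\label{prop:product}
Let $T$ be a Toeplitz+Hankel-like matrix in compressed form of length
$\alpha=O(n)$, and let $B$ have $n$ rows and $O(\alpha)$ columns. Then $TB$ and
$T\tr B$ can be computed in $\SO{n\alpha^{\omega-1}}$ operations.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:bjms}, it is enough to write $T=W_1-JW_2$ with
Toeplitz-like matrices $W_1,W_2$ whose generators, of length $\alpha+2$, cost
$\SO{n\alpha}$ operations.

Let $t_j$ be column $j$ of $T$. Let $g_a$ and $h_a$, for $0\le a\le\alpha$, be
the columns of $(t_0\mid -G)$ and $(e_0\mid ZH)$. Reading $UT-TU=GH\tr$ column
by column, we see that $T$ is the unique solution of
\begin{equation}\label{eq:columns}
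t_j-Ut_{j-1}+t_{j-2}=\sum_a g_a\,h_a(j),\qquad 0\le j<n .
\end{equation}
Let $\gamma_a:\mathbb{Z}\to\K$ be the even, $(2n+2)$-periodic sequence such that
$\gamma_a(n)=\gamma_a(n+1)=0$ and $\gamma_a(i)-\gamma_a(i+2)=g_a(i)$ for
$0\le i<n$. Define $v_{a,k}\in\K^n$ by
\[
v_{a,k}(i)=\gamma_a(i-k)-\gamma_a(i+k+2).
\]
The right-hand side vanishes at $i=-1$ and at $i=n$, so
$Uv_{a,k}=v_{a,k-1}+v_{a,k+1}$. Moreover $v_{a,-1}=0$ and $v_{a,0}=g_a$. Hence
$t_j=\sum_a\sum_{k=0}^{j}v_{a,k}\,h_a(j-k)$ solves \eqref{eq:columns}. As
$\gamma_a$ is even, this reads
\[
T_{i,j}=w(i,j)-w(-2-i,j),\qquad\text{where}\quad
w(i,j)=\sum_a\sum_{k=0}^{j}\gamma_a(i-k)\,h_a(j-k).
\]
We may therefore take $W_1=(w(i,j))_{0\le i,j<n}$ and
$W_2=(w(i-n-1,j))_{0\le i,j<n}$. The identity
$w(i,j)-w(i-1,j-1)=\sum_a\gamma_a(i)h_a(j)$ provides their generators, once their
first rows are known. Each of these two rows costs $\alpha+1$ products of
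polynomials of degree less than $n$.
\end{proof}

%======================================================================
\section{Material on polynomial matrices}\label{sec:polymat}

\begin{theorem}\label{thm:polymat}
Over any field and for $d\ge1$, each of the following can be computed
deterministically in $\SO{m^\omega d}$ operations:
\begin{enumerate}
\item the product of two matrices of degree at most $d$ in
  $\K[x]^{m\times m}$~\cite{CaKa91};
\item the determinant of a non-singular matrix of degree at most $d$ in
  $\K[x]^{m\times m}$~\cite{LNZ17};
\item a column-reduced basis of the module of \emph{approximants}
  $\{v\in\K[x]^{2m} : Av\equiv0\bmod x^d\}$, for a given
  $A\in\K[x]^{m\times2m}$~\cite{GJV03,JNV20}.
\end{enumerate}
\end{theorem}

The only property of a column-reduced basis that we need is that every element
of degree at most $\delta$ in the module is a $\K[x]$-combination of the basis
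columns of degree at most $\delta$~\cite[Thm.~6.3-13]{Kai80}.

From now on $1\le m\le n$, $d=\lceil n/m\rceil$ and
$X=(e_0\ \cdots\ e_{m-1})$, so that $n\le md<2n$. The leading $m\times m$ block
of $T^k$ is $S_k=X\tr T^kX$. We call $T$ \emph{$m$-admissible} if both Krylov
matrices
\[
\mathcal K(T)=\bigl(X\mid TX\mid\cdots\mid T^{d-1}X\bigr)
\qquad\text{and}\qquad \mathcal K(T\tr)
\]
have rank $n$. This is implied by the condition of~\cite[Sec.~6]{KPSV21}, namely
that the leading $n\times n$ minor of $\mathcal K(T\tr)\tr\mathcal K(T)$ is
non-zero.

The following is the reconstruction step of the block Wiedemann
method~\cite{Cop94,KaVi05,GJV03}. Under our hypothesis it has a direct proof,
which uses a module of relations as in~\cite{NSSV24}.

\begin{proposition}\label{prop:reconstruct}
If $T\in\K^{n\times n}$ is $m$-admissible, then $\chi_T$ can be computed from
$S_0,\dots,S_{2d-1}$ in $\SO{nm^{\omega-1}}$ operations.
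\end{proposition}

\begin{proof}
Let $x$ act on $\K^n$ as $T$, and let $N$ be the kernel of the morphism of
$\K[x]$-modules
\[
\varphi:\K[x]^m\to\K^n,\qquad \sum_kq_kx^k\mapsto\sum_kT^kXq_k .
\]
Since $\mathcal K(T)$ has rank $n$, the map $\varphi$ is onto. So $N$ is free of
rank $m$, and any basis matrix of $N$ has the same non-trivial invariant factors
as $xI_n-T$. Its determinant is thus $\chi_T$ up to a non-zero constant.
Expressing $T^dX$ in the columns of $\mathcal K(T)$ gives a matrix
$x^dI_m+(\text{lower terms})$ with columns in $N$. Division by this matrix shows
that $N$ is generated by its elements of degree at most $d$.

Put $F=\sum_{k<2d}S_kx^{2d-k}$, which is known, and
$E=\sum_{k\ge2d}S_kx^{2d-k}\in\K[[1/x]]^{m\times m}$. For $q\in\K[x]^m$ and
$i\ge0$,
\begin{equation}\label{eq:coeff}
\text{the coefficient of $x^{2d-i}$ in $(F+E)q$ is }X\tr T^i\varphi(q).
\end{equation}
We claim that the solutions $(q,p)\in\K[x]^{2m}$ of degree at most $d$ of
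\begin{equation}\label{eq:approx}
Fq+p\equiv0\bmod x^{2d+1}
\end{equation}
are exactly the pairs $(q,Eq)$ with $q\in N$ and $\deg q\le d$. If $q\in N$ has
degree at most $d$, then $Fq+Eq\in x^{2d+1}\K[x]^m$ by \eqref{eq:coeff}. So $Eq$
is a polynomial vector, of degree at most $d$, and $(q,Eq)$ is a solution.
Conversely, for a solution $(q,p)$ of degree at most $d$, the series
$(F+E)q=(Fq+p)+(Eq-p)$ has no term of degree $d+1,\dots,2d$. By
\eqref{eq:coeff} this means $\mathcal K(T\tr)\tr\varphi(q)=0$, hence $q\in N$.
Then $p=Eq$, because $q$ determines $p$ in \eqref{eq:approx}.

Compute a column-reduced basis of the solutions of \eqref{eq:approx}, and keep
its columns of degree at most $d$. By the claim they form a matrix
$\binom{Q}{EQ}$, and the columns of $Q$ generate $N$. They are independent,
since $Qu=0$ implies $\binom{Q}{EQ}u=0$. Thus $Q$ is a basis matrix of $N$, and
$\chi_T$ is $\det Q$ made monic. By Theorem~\ref{thm:polymat}, the basis and the
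determinant cost $\SO{m^\omega d}=\SO{nm^{\omega-1}}$ operations.
\end{proof}

%======================================================================
\section{An algorithm based on Krylov iterates of the generators}
\label{sec:algo}

\paragraph{Principle of the algorithm.}
Let $UT-TU=GH\tr$, $M=I_n-xT$ and $R=M^{-1}=\sum_kx^kT^k$. The blocks
$S_0,\dots,S_{2d-1}$ are the coefficients of $X\tr RX\bmod x^{2d}$. Multiplying
$MU-UM=xGH\tr$ by $R$ on both sides, we get
\begin{equation}\label{eq:resolvent}
UR-RU=D,\qquad\text{where}\quad D=x\,(RG)(R\tr H)\tr .
\end{equation}
Entry $(i,j)$ of this equation is
\begin{equation}\label{eq:rec}
R_{i,j+1}=R_{i-1,j}+R_{i+1,j}-R_{i,j-1}-D_{i,j}.
\end{equation}
Each step to the right uses one more row below. We therefore start from $2m$
entries of the first column $Re_0$, and lose one entry per column.

\begin{algorithm}[htb]
\caption{Leading blocks of the powers of $T$}\label{alg:blocks}
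\begin{algorithmic}[1]
\Require The compressed form $(G,H,Te_0)$ of a Toeplitz+Hankel-like matrix $T$,
  and $m\le n$
\Ensure $S_k=X\tr T^kX$ for $0\le k<2d$, where $d=\lceil n/m\rceil$
\State Compute $T^k(e_0\mid G)$ and $(T\tr)^kH$ for $0\le k<2d$ by successive
  products\label{line:krylov}
\Statex \hspace{\algorithmicindent}(these are the coefficients of $Re_0$, $RG$
  and $R\tr H$ modulo $x^{2d}$)
\State Compute $D_{i,j}\bmod x^{2d}$ for $0\le i<\min(n,2m)$ and $0\le j<m$ from
  \eqref{eq:resolvent}\label{line:product}
\For{$j=0,\dots,m-2$}\label{line:loop}
  \State Compute $R_{i,j+1}\bmod x^{2d}$ for $0\le i<\min(n,2m-j-1)$ from
  \eqref{eq:rec}
\EndFor
\State \Return the coefficients of $(R_{i,j})_{0\le i,j<m}\bmod x^{2d}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:blocks}
Algorithm~\ref{alg:blocks} is correct for every Toeplitz+Hankel-like matrix $T$.
If the generators have length $\alpha=O(m)$, then it uses
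\[
\tilde O\Bigl(\frac{n^2}{m}\,\alpha^{\omega-1}+nm^{\omega-1}\Bigr)
\]
operations in $\K$.
\end{theorem}

\begin{proof}
By induction on $j$, the entries $R_{i,j}\bmod x^{2d}$ are known for
$i<\min(n,2m-j)$. Indeed Line~\ref{line:krylov} gives column $0$, and for
$i<\min(n,2m-j-1)$ each term on the right of \eqref{eq:rec} is already known or
is zero. As $2m-j>m$ for $j<m$, the leading $m\times m$ block is covered.

Line~\ref{line:krylov} makes $O(d)$ calls to Proposition~\ref{prop:product}, for
a cost of $\SO{dn\alpha^{\omega-1}}$. Line~\ref{line:product} multiplies two
matrices of dimensions $O(m)$ and degree less than $2d$, for a cost of
$\SO{m^\omega d}$. The loop performs $O(m^2)$ additions of polynomials of degree
less than $2d$. The bound follows from $d<2n/m$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $1\le\alpha\le n$ and
$m=\bigl\lceil(n\alpha^{\omega-1})^{1/\omega}\bigr\rceil$. Let
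$T\in\K^{n\times n}$ be a Toeplitz-like, Hankel-like or Toeplitz+Hankel-like
matrix, given in compressed form of length $\alpha$. If $T$ is $m$-admissible,
which is the case for a generic matrix of each class, then $\chi_T$ can be
computed deterministically in
\[
\SO{n^{2-\frac1\omega}\alpha^{\frac{(\omega-1)^2}{\omega}}}
\]
operations in $\K$.
\end{corollary}

\begin{proof}
We have $\alpha\le m\le n$. Apply Lemma~\ref{lem:convert} if needed, then
Theorem~\ref{thm:blocks} and Proposition~\ref{prop:reconstruct}. For this value
of $m$, both $n^2\alpha^{\omega-1}/m$ and $nm^{\omega-1}$ are of the announced
order. Genericity is Proposition~\ref{prop:generic} below.
\end{proof}

For constant $\alpha$ the cost is $O(n^{1.579})$ with $\omega=2.373$, and
$\SO{n^{5/3}}$ with $\omega=3$. For $\alpha=n$ it is $\SO{n^\omega}$.

The corollary contains \eqref{eq:old1} and \eqref{eq:old2}. It coincides with
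the first bound in \eqref{eq:old1}, and it is at most the first bound in
\eqref{eq:old2} because $\omega-1\le2$. Finally, in \eqref{eq:old1} and in
\eqref{eq:old2} the quotients of the first bound by the second are
\[
\Bigl(\frac{n^{\omega-2}}{\alpha^{4\omega-\omega^2-2}}\Bigr)^{\frac1{2\omega}}
\qquad\text{and}\qquad
\Bigl(\frac{n^{\omega-2}}{\alpha^{4-\omega}}\Bigr)^{\frac1{2\omega}},
\]
and they are $O(1)$ in the ranges where the second bounds are claimed.

%======================================================================
\section{Special matrices and genericity}\label{sec:generic}

It remains to see that admissibility is a generic property. Density refers to
the Zariski topology over an algebraic closure of $\K$.

\begin{proposition}\label{prop:generic}
Let $1\le m\le n$ and $\alpha\ge1$. Let $\mathcal C$ be the set of Toeplitz, of
Hankel, or of Toeplitz+Hankel matrices, or the set of Toeplitz-like, of
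Hankel-like, or of Toeplitz+Hankel-like matrices of displacement rank at most
$\alpha$. There is a polynomial $\Delta$ in the entries of $T$ that is non-zero
on a dense subset of $\mathcal C$, and such that $T$ is $m$-admissible whenever
$\Delta(T)\ne0$.
\end{proposition}

\begin{proof}
Sections~\ref{sec:band} and~\ref{sec:hankel} exhibit an $m$-admissible matrix
$T_0$ in each class. Let $\Delta(T)$ be the product of an $n\times n$ minor of
$\mathcal K(T)$ and one of $\mathcal K(T\tr)$, both chosen to be non-zero at
$T_0$. This is a homogeneous polynomial.

A Toeplitz-like matrix is a polynomial function of the $2n\alpha$ free entries
of its generators. So $\Delta$ is a non-zero polynomial in these entries, which
settles this class. In the five other cases, either $\mathcal C$ is a vector
space or our $T_0$ has zero displacement. Hence $T+\lambda T_0\in\mathcal C$ for
all $T\in\mathcal C$ and all scalars $\lambda$. By homogeneity, the polynomial
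$\lambda\mapsto\Delta(T+\lambda T_0)$ has leading coefficient $\Delta(T_0)\ne0$.
It has finitely many roots, so $T$ lies in the closure of the subset of
$\mathcal C$ where $\Delta\ne0$.
\end{proof}

All the matrices $T_0$ below are symmetric, so only the rank of
$\mathcal K(T_0)$ has to be checked.

\subsection{Banded Points}\label{sec:band}

Suppose that the $m$-th subdiagonal of $T_0$ consists of ones, with zeros below
it. For $0\le i<m$ and $km+i<n$, the vector $T_0^ke_i$ is then $e_{km+i}$ plus a
combination of earlier unit vectors. So the first $n$ columns of
$\mathcal K(T_0)$ form a unit upper triangular matrix. This applies to the
following symmetric matrices:
\begin{itemize}
\item $Z^m+(Z\tr)^m$, which is Toeplitz, hence also Toeplitz+Hankel;
\item $(I_n+Z^m)(I_n+Z^m)\tr$, which is Toeplitz-like with generators
  $G=H=e_0+e_m$;
\item $U^m$, which commutes with $U$, hence is Toeplitz+Hankel-like with zero
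  displacement.
\end{itemize}

\subsection{A Hankel Point}\label{sec:hankel}

We take the Hankel matrix $T_0=(I_n+Z^m)J$ of~\cite[Sec.~6.2]{KPSV21}. It
satisfies $ZT_0-T_0Z\tr=0$, so it serves for the Hankel-like class too. With
$f_i=e_{n-1-i}$ we have, for $0\le i<n$,
\[
f_i=T_0e_i-f_{i-m},\qquad e_{i+m}=T_0f_i-e_i .
\]
Using these two relations alternately, we find by induction on $k\ge1$ that the
column space of $(X\mid\cdots\mid T_0^{k-1}X)$ contains $e_i$ for
$i<\lceil k/2\rceil m$ and $f_i$ for $i<\lfloor k/2\rfloor m$. For $k=d$ these
include all the unit vectors, since $dm\ge n$. Thus $\mathcal K(T_0)$ has
rank~$n$.

%======================================================================
\end{document}
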